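# How Far is $L_1$-Optimality from $L_2$-Optimality? The Minimax Absolute Error over a Sobolev Ball

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Wand (1990) found that absolute and squared error lead to almost the same window width for a kernel regression estimator. We ask whether this agreement survives when the whole estimator is optimized. The design is equally spaced, the errors are normal, and the regression function is periodic with $p$th derivative in an $L_2$ ball. We prove that the minimax integrated mean absolute error is asymptotic to $\gamma_p(2/\pi)^{1/2}$ times the square root of the minimax integrated mean squared error, where $\gamma_p$ depends only on $p$. This constant exceeds 1 but is less than an explicit number built from Wand's pointwise constant. In particular $1<\gamma_2<1.0037$. The excess $\gamma_p-1$ has exact order $p^{-3}$. In contrast with Pinsker's theorem, linear estimators are not asymptotically minimax for any $p$, and their excess has exact order $p^{-2}$.

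*Key words:* kernel estimator, least favourable prior, mean absolute error, minimax risk, Pinsker's constant, window width.

## 1. Introduction

Suppose that we observe
$$Y_i=m(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables. An estimator $\hat m$ may be judged by either of
$$\mathrm{IMAE}=\int_0^1E|\hat m(t)-m(t)|\,dt,\qquad \mathrm{IMSE}=\int_0^1E\{\hat m(t)-m(t)\}^2\,dt .$$

Following work on densities by Devroye & Györfi (1985) and Hall & Wand (1988), Wand (1990) derived the asymptotic absolute error of a $p$th order kernel estimator. Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. His formulae involve $\psi(u)=E|Z-u|$ and the positive root $\alpha_p$ of $2p\alpha\{\Phi(\alpha)-\frac12\}=\phi(\alpha)$. At a point, the ratio of the $L_1$-optimal to the $L_2$-optimal window width is $(2p\alpha_p^2)^{1/(2p+1)}$, which is 0.985 for $p=2$. Four examples gave similar ratios for global loss, and he concluded that the two notions of optimality hardly differ.

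That comparison concerns one tuning parameter of a given linear estimator. Here we make it over all estimators. For an integer $p\ge1$, let $\mathcal S(L)$ consist of the functions of period 1 with $m^{(p-1)}$ absolutely continuous and $\|m^{(p)}\|\le L$, the norm being that of $L_2[0,1]$. Let $R_n$ be the minimax IMAE over $\mathcal S(L)$, and let $R_n^{\rm lin}$ be the minimax IMAE among linear estimators $\sum_iw_i(t)Y_i$. The quantities $p$, $L$ and $\sigma$ are fixed and known. By Pinsker (1980) and Nussbaum (1985), the minimax IMSE is asymptotic to $r_n^2$, where
$$r_n=(2p+1)^{1/(4p+2)}L^{1/(2p+1)}\left\{\frac{p\sigma^2}{\pi(p+1)n}\right\}^{p/(2p+1)},$$
and a kernel estimator attains it.

A centred normal error with variance $r_n^2$ has mean absolute value $\psi_0r_n$, where $\psi_0=\psi(0)=(2/\pi)^{1/2}$. The ratio $R_n/(\psi_0r_n)$ therefore measures the difference between the two theories. We prove that it has a limit $\gamma_p$ and that
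$$1<\gamma_p<\liminf_{n\to\infty}\frac{R_n^{\rm lin}}{\psi_0r_n}\le\rho_p\equiv\frac{\psi(\alpha_p)}{\psi_0}\left(\frac{2p}{2p+1}\right)^{1/2}(2p\alpha_p^2)^{-1/(4p+2)}. \tag{1.1}$$
Since $\rho_2<1.0037$, Wand's conclusion is numerically very accurate even against nonlinear competitors. Yet both halves of Pinsker's theorem fail under absolute error: his normal prior is not asymptotically least favourable, and no linear estimator is asymptotically minimax. We also show that $\gamma_p-1$ has exact order $p^{-3}$, against $p^{-2}$ for linear estimators. We do not obtain $\gamma_p$ in closed form, and the nonlinear improvements are established through the minimax theorem rather than by a formula.

The order of $R_n$ is classical (Stone, 1982; Nemirovski, 1985). Exact constants are known for functions of the $L_2$ norm (Tsybakov, 1997) and for the supremum norm over Hölder classes (Korostelev, 1993). They are also known for $L_q$ norms over analytic classes (Guerre & Tsybakov, 1998), where bias is negligible. Recent refinements of Pinsker's theorem, such as Allard (2025), concern squared error. For the present problem we know of nothing sharper than the asymptotic bounds 1 and $(\pi/2)^{1/2}\approx1.253$ on $R_n/(\psi_0r_n)$, which follow from Pinsker's prior and the Cauchy–Schwarz inequality. For estimation at a point, different losses are compared by Donoho (1994) and Armstrong & Kolesár (2020). Our proof that linear estimators fail adapts a characterization of the normal law due to Barnes et al. (2023).

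Section 2 treats linear estimators and section 3 treats $\gamma_p$. The two are separated in section 4.

## 2. Asymptotic theory for linear estimators

Write $\Psi(b,s)=E|sZ-b|=s\psi(b/s)$, which increases with $|b|$ and with $s$. We have $\psi'=2\Phi-1$ and $\psi''(u)=\psi_0e^{-u^2/2}$. Thus
$$\psi(u)=\psi_0\{1+u^2/2-g(u)\},\qquad g''(u)=1-e^{-u^2/2}, \tag{2.1}$$
where $0\le g(u)\le u^4/24$ and $g(u)=u^4/24+O(u^6)$.

Put $\delta=\sigma n^{-1/2}$ and define Pinsker's window width $h_2$ by either of the equations
$$r_n^2=(2p+1)L^2h_2^{2p}=\frac{p\delta^2}{\pi(p+1)h_2}. \tag{2.2}$$
Choose integers $J$ with $Jh_2\to\infty$ and $J/n\to0$. Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies $1,\dots,J$, with the $L_2$ inner product. In the *polynomial model* we observe $X=m+\delta W$, where $m\in\mathcal S(L)\cap\mathcal T$ and $W$ is a standard normal element of $\mathcal T$. In the *white noise model* we observe $m\in\mathcal S(L)$ in white noise of level $\delta$.

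A *filter* $a=(a_1,\dots,a_J)$ acts on $\mathcal T$ by multiplying the component of frequency $k$ by $a_k$. For every $t$, the covariance of $\delta aW(t)$ and $\delta a'W(t)$ is $\langle a,a'\rangle\equiv2\delta^2\sum_ka_ka_k'$. Hence
$$\mathrm{IMAE}(aX)=\int_0^1\Psi\{(1-a)m(t),\langle a,a\rangle^{1/2}\}\,dt. \tag{2.3}$$
Let $\lambda^h_k=\{1-(2\pi kh)^p\}_+$, $\lambda=\lambda^{h_2}$ and $\mu=1-\lambda$. For $h\asymp h_2$, Parseval's identity and Riemann sums give
$$\|(1-\lambda^h)m\|\le Lh^p,\qquad \langle\lambda^h,\lambda^h\rangle\sim\frac{2p}{2p+1}\frac{h_2}{h}r_n^2,\qquad\langle\lambda,\mu\rangle\sim\frac{r_n^2}{2p+1}. \tag{2.4}$$
In particular, the maximum IMSE of $\lambda X$ is at most $\{1+o(1)\}r_n^2$.

**Lemma 1**

*The minimax IMAEs in the regression, polynomial and white noise models differ by $o(r_n)$. So do the linear minimax IMAEs in the first two models.*

*Proof.* Form $X\in\mathcal T$ from the empirical Fourier coefficients of the data. When $m\in\mathcal T$, this statistic is sufficient and follows the polynomial model. Conditioning an estimator on $X$ preserves linearity and does not increase IMAE. So the polynomial model has the smallest minimax risk.

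For a general $m\in\mathcal S(L)$ with complex Fourier coefficients $\theta_k$, we have $X=\tilde m+\delta W$. The coefficients of $\tilde m$ are $\tilde\theta_k=\sum_j\theta_{k+jn}$ in regression and $\tilde\theta_k=\theta_k$ in white noise. By Cauchy–Schwarz, $\sum_{|k|\le J}|\tilde\theta_k-\theta_k|^2=O(n^{-2p})$. Hence, uniformly in $m$,
$$\|\tilde m^{(p)}\|\le L+o(1),\qquad\|m-\theta_0-\tilde m\|=O(J^{-p})=o(r_n).$$
The mean $\theta_0$ can be estimated linearly with error $O(n^{-1/2})=o(r_n)$. Finally, replacing $L$ by $(1+\eta)L$ multiplies either minimax risk by at most $1+\eta$, because the risk is homogeneous of degree one in $(L,\delta)$ and non-decreasing in $\delta$. □

We use two further standard reductions in the polynomial model.

First, the parameter set is compact and the loss is convex, so the minimax IMAE is the supremum of the Bayes risks (the minimax theorem; Le Cam, 1986, ch. 2). The Bayes risk is concave in the prior, so we need only consider *stationary* priors, those invariant under rotations of the circle. For such a prior the Bayes IMAE equals the Bayes mean absolute error for $m(t)$, at any $t$.

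Second, the linear minimax risk is attained by a filter with $0\le a_k\le1$. Averaging a linear estimator over rotations and reflections produces a filter and does not increase the maximum risk. Moving each $a_k$ to the nearest point of $[0,1]$ then reduces the variance in (2.3) and shrinks the set of possible bias functions.

In the regression model, $\lambda^h$ corresponds to the periodic kernel estimator
$$m_n(t;h)=n^{-1}\sum_{i=1}^nY_i\sum_{k\in\mathbb Z}(1-|2\pi kh|^p)_+\cos\{2\pi k(t-i/n)\}.$$

**Theorem 1**

*Let $h_1=(2p\alpha_p^2)^{1/(2p+1)}h_2$. Then*
$$\sup_{m\in\mathcal S(L)}\mathrm{IMAE}\{m_n(\cdot\,;h_1)\}\le\{\rho_p+o(1)\}\psi_0r_n .$$
*Moreover, as $p\to\infty$,*
$$1+\frac{1+o(1)}{64p^2}\le\liminf_{n\to\infty}\frac{R_n^{\rm lin}}{\psi_0r_n}\le\rho_p\le1+\frac{1+o(1)}{48p^2}.$$

*Proof.* Since $\psi'(u)/u$ decreases on $(0,\infty)$, the function $y\mapsto\psi(y^{1/2})$ is concave. By Jensen's inequality, an estimator with normal errors, constant variance $s^2$ and bias function $B$ has IMAE at most $\Psi(\|B\|,s)$.

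Fix $u>0$ and take $h=(2pu^2)^{1/(2p+1)}h_2$. For $m_n(\cdot\,;h)$ we have $\|B\|\le Lh^p+O(n^{-p})$ and $s^2=\langle\lambda^h,\lambda^h\rangle+\delta^2$. By (2.2) and (2.4), the bound divided by $\psi_0r_n$ tends to
$$\frac{\psi(u)}{\psi_0}\left(\frac{2p}{2p+1}\right)^{1/2}(2pu^2)^{-1/(4p+2)}=F(u)\frac{\psi(u)}{\psi_0(1+u^2)^{1/2}}, \tag{2.5}$$
say. The function $F$ so defined has minimum value 1, at $u^2=1/(2p)$. Expression (2.5) is least at $u=\alpha_p$, where it equals $\rho_p$. Its last factor is $1+u^4/12+O(u^6)$, so evaluating it at $u^2=1/(2p)$ gives the bound on $\rho_p$.

For the lower bound, let $a$ be a minimax filter and define $h$ by $h^p=\max_k(1-a_k)/(2\pi k)^p$. Then $a\ge\lambda^h$. Taking for $m$ a cosine at the maximizing frequency, we see that the maximum of (2.3) is at least
$$\int_0^1\Psi\{2^{1/2}Lh^p\cos2\pi t,\langle\lambda^h,\lambda^h\rangle^{1/2}\}\,dt.$$
This must be $O(r_n)$, so
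$$h\asymp h_2,\qquad\langle a,a\rangle\asymp r_n^2,\qquad\sup_m\|(1-a)m\|=O(r_n). \tag{2.6}$$
Consequently $\liminf R_n^{\rm lin}/(\psi_0r_n)$ is at least the minimum of (2.5) with $\psi(u)$ replaced by $\bar\psi(u)=\int_0^1\psi(2^{1/2}u\cos2\pi t)\,dt$.

At that minimum, $u\bar\psi'(u)/\bar\psi(u)=1/(2p+1)$. The left side is continuous and positive, tends to 1 at infinity, and is asymptotic to $u^2$ at zero. Hence $u^2\sim1/(2p)$ as $p\to\infty$. It remains to use $F\ge1$ and $\bar\psi(u)/\{\psi_0(1+u^2)^{1/2}\}=1+u^4/16+O(u^6)$. □

Jensen's inequality is an equality for a bias of constant modulus. This is why Wand's pointwise constant $\alpha_p$ appears in a global bound.

## 3. Asymptotic theory for the minimax IMAE

**Theorem 2**

*For every integer $p\ge1$, the limit $\gamma_p=\lim_{n\to\infty}R_n/(\psi_0r_n)$ exists and does not depend on $L$ or $\sigma$.*

*Proof.* By lemma 1 we may work in white noise, and by homogeneity we may take $L=1$. Write $R(\delta)$ for the minimax risk and $r(\delta)$ for $r_n$, so that $r(\delta)$ is a multiple of $\delta^{2p/(2p+1)}$. Let $\Gamma=\limsup_{\delta\to0}R(\delta)/r(\delta)$, which is at most 1.

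Fix $\eta>0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, have compact support in $(0,1)$, and equal 1 on a set of measure $1-\eta$. If a periodic function $f$ has no frequencies below $k_0$, then $\|f^{(j)}\|\le(2\pi k_0)^{j-p}\|f^{(p)}\|$ for $j<p$. By Leibniz's rule we can therefore fix $k_0$ so that $\|(\chi f)^{(p)}\|\le(1+\eta)\|f^{(p)}\|$ for all such $f$.

Restricting $\mathcal S(1)$ to frequencies $k_0,\dots,k_1$ lowers the minimax risk by at most $(2k_0)^{1/2}\delta+(2\pi k_1)^{-p}$, since lower frequencies can be estimated by projection and higher ones by zero. Hence there are a noise level $\delta_0$, an integer $k_1$ and a stationary prior on the restricted class whose Bayes risk at level $\delta_0$ exceeds $(\Gamma-\eta)r(\delta_0)$.

For small $\delta$, let $\ell$ be the least integer with $(1+\eta)\ell^{p+1/2}\delta\ge\delta_0$. Draw $f_0,\dots,f_{\ell-1}$ independently from that prior and set
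$$m(t)=(1+\eta)^{-1}\ell^{-p}\sum_{j=0}^{\ell-1}(\chi f_j)(\ell t-j),\qquad0\le t\le1 .$$
Then $m\in\mathcal S(1)$, and the data on the $\ell$ subintervals are independent. After rescaling, the data on the $j$th are $\chi f_j$ in white noise of level at least $\delta_0$. They can be simulated from $f_j$ in noise of level $\delta_0$, by multiplying by $\chi$ and adding independent noise. Counting only the points at which $\chi=1$, we get
$$R(\delta)\ge\frac{1-\eta}{1+\eta}\,\ell^{-p}(\Gamma-\eta)r(\delta_0).$$
Since $\liminf_{\delta\to0}\ell^{-p}r(\delta_0)/r(\delta)\ge1$ and $\eta$ is arbitrary, $R(\delta)/r(\delta)\to\Gamma$. □

The next proof keeps the covariance of Pinsker's prior but gives it a negative fourth cumulant. This raises the absolute error to first order, while the information it gives away is of second order.

**Theorem 3**

*There is an absolute constant $c_1>0$ such that $\gamma_p\ge1+c_1p^{-3}$ for every integer $p\ge1$.*

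*Proof.* We work in the polynomial model.

*The prior.* The band $I=\{k:\frac14\le\mu_k\le\frac12\}$ consists of $M\sim(2^{-1/p}-4^{-1/p})/(2\pi h_2)$ consecutive integers. The real and imaginary parts of
$$D_l(t)=(2/M)^{1/2}\sum_{k\in I}e^{2\pi ik(t-l/M)},\qquad0\le l<M,$$
form an orthonormal basis $e_1,\dots,e_{2M}$ of the polynomials with frequencies in $I$. For $0<\tau\le\frac12$ put
$$m=G+\tau\delta\mu^{-1/2}\sum_j\xi_je_j .$$
Here the $\xi_j$ are independent symmetric signs. Independently of them, $G$ has independent centred normal coefficients in the real Fourier basis, with variance $\delta^2\{\lambda_k-\tau^21_I(k)\}/\mu_k$ at frequency $k$. The coefficients of $m$ are then uncorrelated, with variances $\delta^2\lambda_k/\mu_k$.

The variable $\|m^{(p)}\|^2$ is a non-negative quadratic form in independent standard normal and sign variables. Its trace is $h_2^{-2p}\langle\lambda,\mu\rangle\to L^2$ and its largest eigenvalue is $O(\delta^2h_2^{-2p})=O(h_2)$. By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), for each $\eta>0$ the probability that $\|m^{(p)}\|>(1+\eta)L$ is exponentially small in $1/h_2$.

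Estimators for $\mathcal S\{(1+\eta)L\}\cap\mathcal T$ may be taken uniformly bounded, and $E\|m\|^2=O(1)$. So this event contributes $o(r_n)$ to their average risk. Letting $\eta\to0$, we see that it suffices to bound the Bayes IMAE of this prior from below.

From now on we choose the unit of measurement so that $\langle\lambda,1\rangle=1$. Then $r_n\to1$ by (2.4). The constants implied below are absolute.

Let $f_j=\delta\mu^{1/2}e_j$. For every $t$,
$$\sum_jf_j(t)^2=2\delta^2\sum_{k\in I}\mu_k\equiv v .$$
We have $\delta^2M/2\le v\le\delta^2M$, and $v\le1$ because $\mu\le\lambda$ on $I$. By (2.2), $pv$ exceeds a positive absolute constant for large $n$.

If $|t-l/M|\le1/(4M)$, all the terms of $\mu^{1/2}D_l(t)$ have phases within $\pi/4$ of a common value, so $|\mu^{1/2}D_l(t)|\ge M^{1/2}/2$. These intervals have total length $\frac12$, and hence
$$\int_0^1\sum_jf_j(t)^4\,dt\ge v^2/64. \tag{3.1}$$

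*The posterior.* On $I$, the coefficients of $G+\delta W$ have variances $\delta^2(1-\tau^2)/\mu_k$. So the coordinates of $\delta^{-1}\mu^{1/2}X$ along the $e_j$ are
$$x_j=\tau\xi_j+(1-\tau^2)^{1/2}Z_j,$$
with independent standard normal $Z_j$. Put $\tau'=\tau/(1-\tau^2)$. Given $X$, the signs are independent with means $\bar\xi_j=\tanh(\tau'x_j)$.

Given $X$ and the signs, $G+\delta W$ is known, and $m=X-\delta W$. Regressing $\delta W$ on $G+\delta W$ shows that $m(t)$ is a function of $X$ plus $U+sZ$, where $Z$ is independent of $X$ and the signs, and
$$U=\tau'\sum_jf_j(t)(\xi_j-\bar\xi_j),\qquad s^2=1-\frac{v\tau^2}{1-\tau^2}\in[\tfrac23,1].$$
The Bayes mean absolute error at $t$ is therefore $E\min_bH(b)$, where $H(b)=E\{\Psi(U-b,s)\mid X\}$.

Given $X$, the variable $U$ is a sum of independent, centred, bounded terms. It follows that $E(U^2\mid X)\le1$ and $E(|U|^3\mid X)=O(\tau^3v^{3/2})$. Since $\psi'(u)=\psi_0u+O(|u|^3)$, we have $H'(0)=O(\tau^3v^{3/2})$. Also $H$ is convex, and $H''$ exceeds a positive absolute constant on $[-1,1]$. For small $\tau$, then, $\min H\ge H(0)-O(\tau^6v^3)$. By (2.1), the Bayes error at $t$ is at least
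$$\psi_0\left(s+\frac{EU^2}{2s}-\frac{EU^4}{24s^3}\right)-O(\tau^6v^3). \tag{3.2}$$

*The moments.* We have $E(\xi_j-\tau x_j)^2=1-\tau^2$ and $E(\bar\xi_j-\tau x_j)^2=O(\tau^6)$. Thus $E(\xi_j-\bar\xi_j)^2=1-\tau^2-O(\tau^6)$, which gives
$$s^2+EU^2=1-O(\tau^8v).$$
The $\xi_j-\bar\xi_j$ are independent and identically distributed, and their fourth cumulant tends to $-2$ as $\tau\to0$. So for small $\tau$,
$$EU^4\le3(EU^2)^2-\tau^4\sum_jf_j(t)^4 .$$
Insert these in (3.2), use $s+y/(2s)-y^2/(8s^3)=(s^2+y)^{1/2}+O(y^3)$ with $y=EU^2$, and integrate using (3.1). The Bayes IMAE is at least
$$\psi_0\{1+\tau^4v^2/1536-O(\tau^8v+\tau^6v^3)\}.$$
Take $\tau^4$ to be a sufficiently small absolute multiple of $v$. The expression in braces then exceeds 1 by an absolute multiple of $v^3$, and hence of $p^{-3}$. □

For the matching upper bound we show that a prior can make Pinsker's estimator do appreciably worse only by being detectably non-normal. The estimator can then be improved.

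**Theorem 4**

*There is an absolute constant $c_2$ such that $\gamma_p\le1+c_2p^{-3}$ for every integer $p\ge1$.*

*Proof.* Take any stationary prior in the polynomial model. It suffices to bound its Bayes mean absolute error $\mathcal B$ at $t=0$. Below, $C$ and the implied constants are absolute, and the $o(1)$ terms are uniform in the prior.

Choose units so that $\langle\lambda,\lambda\rangle=1$, and put $\beta=\langle\lambda,\mu\rangle$. Then
$$\beta\to1/(2p),\qquad L^2h_2^{2p}=\beta+o(1),\qquad r_n^2=1+\beta+o(1).$$
Let $\nu_k=\mu_k$ if $(2\pi kh_2)^p\le2$, and $\nu_k=0$ otherwise. Define
$$B=\mu m(0),\quad B_0=\nu m(0),\quad B_1=B-B_0,\quad N=\delta\lambda W(0),\quad N_0=\delta\nu W(0).$$
The error of $\lambda X(0)$ is $N-B$, and $V=B_0+N_0$ is observed. We have $\operatorname{cov}(N,N_0)=\beta$. The variance $w$ of $N_0$ satisfies
$$w/\beta\to(1+p^{-1})\{1+(2p+1)(2^{1/p}-1)\},$$
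so $2\beta\le w\le9\beta$ for large $n$.

*The linear estimator.* Stationarity and Parseval's identity give $EB^2+3EB_1^2\le\beta+o(1)$. By convexity,
$$g(B)\ge g(B_0)+g'(B_0)B_1\ge g(B_0)-\tfrac14g'(B_0)^2-B_1^2 .$$
Hence, by (2.1),
$$E|N-B|/\psi_0\le1+\beta/2-\tfrac12EB_1^2-E\{g(B_0)-\tfrac14g'(B_0)^2\}+o(1). \tag{3.3}$$

*The improvement.* Write $N=(\beta/w)N_0+sZ$, where $s^2=1-\beta^2/w\in[\frac12,1]$ and $Z$ is independent of $(m,N_0)$. Put $A=(\beta/w)N_0-B$ and $q=E\{\psi'(A/s)\mid V\}$. The estimator $\lambda X(0)-sq$ has mean absolute error $sE\psi(A/s-q)$. Since $\psi''\le1$,
$$\mathcal B\le E|N-B|-\tfrac12sEq^2. \tag{3.4}$$

Let $\Delta$ be the mean square of $E\{(\beta/w)N_0-B_0\mid V\}$. By (2.1), this conditional expectation equals $sq/\psi_0+E\{B_1+sg'(A/s)\mid V\}$. As $|g'(u)|\asymp\min(|u|^3,|u|)$, it follows that
$$\Delta\le C\{Eq^2+EB_1^2+Eg'(B_0)^2+\beta^3\}.$$
Put $\bar g=g-\frac13(g')^2$. Combining the last display with (3.3) and (3.4), we find an absolute $\eta>0$ such that
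$$\mathcal B/\psi_0\le1+\beta/2-E\bar g(B_0)-\eta\Delta+C\beta^3+o(1). \tag{3.5}$$

Let $f$ be the density of $V$ and $f_0$ the $N(0,w+\beta)$ density. Since $E(N_0\mid V)=-wf'(V)/f(V)$,
$$E\{(\beta/w)N_0-B_0\mid V\}=-(w+\beta)\{\log(f/f_0)\}'(V).$$
The logarithmic Sobolev inequality (Gross, 1975) states that $\int f[\{\log(f/f_0)\}']^2\ge2\mathcal K/(w+\beta)$, where $\mathcal K=\int f\log(f/f_0)$. Therefore
$$\Delta\ge2\beta\mathcal K. \tag{3.6}$$

*The fourth-order term.* Since $g\ge0$ and $0\le g''\le1$, we have $(g')^2\le2g$, so that $\bar g\ge g/3$. Also $\bar g(u)=u^4/24+O(u^6)$. Together these give $\bar g(u)\ge u^4/(24+Cu^2)$ for all $u$. Because $\sin^4x\le x^4/(1+x^2/3)$, there is an absolute constant $\kappa$ for which
$$P(u)\equiv\sin^4(\kappa u)/(24\kappa^4)\le\bar g(u).$$

Obtain $\tilde P$ from the trigonometric polynomial $P$ by multiplying each term $\cos\omega u$ by $e^{w\omega^2/2}$. Then $E\tilde P(b+N_0)=P(b)$ for every $b$. Moreover $\tilde P=P-wP''/2+O(w^2)$ and $|P''|\le CP^{1/2}$, so
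$$-C\beta^2\le\tilde P(u)\le C(u^4+\beta^2).$$
It follows that
$$\int\tilde Pf_0=EP(\beta^{1/2}Z)=\beta^2/8+O(\beta^3),\qquad\int\tilde P^2f_0=O(\beta^4).$$

Let $x=1/(2\eta\beta)$. Jensen's inequality gives $-xE\tilde P(V)\le\mathcal K+\log\int e^{-x\tilde P}f_0$. The exponent is bounded above by an absolute constant, so $e^{-x\tilde P}\le1-x\tilde P+Cx^2\tilde P^2$. Dividing by $x$, we obtain
$$-E\bar g(B_0)\le-E\tilde P(V)\le2\eta\beta\mathcal K-\beta^2/8+C\beta^3 .$$
With (3.5) and (3.6) this yields
$$\mathcal B/\psi_0\le1+\beta/2-\beta^2/8+C\beta^3+o(1)\le(1+\beta)^{1/2}+C\beta^3+o(1),$$
which proves the theorem. □

## 4. Linear estimators are not asymptotically minimax

Theorems 1 and 4 separate $R_n^{\rm lin}$ from $R_n$ when $p$ is large. To cover every $p$ we show that an asymptotically minimax linear estimator would have to have a normal error under the least favourable prior. Theorem 3 will rule this out.

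The function $\psi'$ extends to an entire function which is bounded and Lipschitz on every horizontal strip. If $(N,U)$ is centred normal and $\operatorname{var}N=s^2>0$, then
$$E\{\operatorname{sign}(N-b)e^{iU}\}=e^{-\operatorname{var}(U)/2}\,\psi'[\{i\operatorname{cov}(N,U)-b\}/s]. \tag{4.1}$$
This follows by analytic continuation from the shift of mean produced by the factor $e^{zU}$ with $z$ real.

Barnes et al. (2023) proved that, under normal noise, the posterior median is linear only for a normal prior. We need a variant in which the quantity to be estimated contains further normal noise. The reduction to a convolution equation and the use of its Fourier transform follow their paper.

**Lemma 2**

*Let $s,c>0$. If a real random variable $B$ satisfies $E[e^{ixB}\psi'\{(icx-B)/s\}]=0$ for all real $x$, then $B$ is $N(0,c)$.*

*Proof.* Choose $w>c^2/s^2$. Let $U\sim N(0,w)$, $Z$ and $B$ be independent, and put $N=(c/w)U+s_1Z$ with $s_1^2=s^2-c^2/w$. By (4.1), the hypothesis says that $E\{\operatorname{sign}(N-B)\mid B+U\}=0$.

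Given $B=b$ and $B+U=v$, we have $N-B=(1+c/w)(y-b)+s_1Z$, where $y=cv/(c+w)$. With $\kappa=c^{-1}+w^{-1}$,
$$(v-b)^2/w+b^2/c=\kappa(y-b)^2+v^2/(c+w).$$
The condition therefore becomes $k*Q=0$, where
$$k(x)=\psi'\{(1+c/w)x/s_1\}e^{-\kappa x^2/2},\qquad Q(db)=e^{b^2/(2c)}\Pr(B\in db).$$
The same identity shows that $\int e^{-\kappa(y-b)^2/2}Q(db)$ is locally bounded in $y$.

The function $K(x)=\int_x^\infty k$ is even, positive and $O(e^{-\kappa x^2/2})$. By Fubini's theorem $K*Q$ is constant. In particular, $Q$ gives uniformly bounded mass to unit intervals.

The Fourier transform of $K$ is $S(\omega)/\omega$, where $S(\omega)=\int k(x)\sin\omega x\,dx$. Now $k'(x)+\kappa xk(x)$ is a positive multiple of a centred normal density. Taking its cosine transform gives $\omega S+\kappa S'>0$. Thus $e^{\omega^2/(2\kappa)}S(\omega)$ is strictly increasing and vanishes at zero, so the transform of $K$ is everywhere positive.

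Subtract from $Q$ a multiple of Lebesgue measure, so that the difference $Q_0$ satisfies $K*Q_0=0$. The convolution of $Q_0$ with any test function is bounded and is annihilated by $K$. It vanishes by Wiener's Tauberian theorem. Hence $Q_0=0$, and $B$ is $N(0,c)$. □

**Theorem 5**

*For every integer $p\ge1$, $\liminf_{n\to\infty}R_n^{\rm lin}/R_n>1$.*

*Proof.* Suppose that the ratio tends to 1 along a subsequence. Work in the polynomial model, in units with $r_n=1$. Let $a$ be a minimax filter, and take stationary priors whose Bayes risks tend to $\psi_0\gamma_p$. Under these priors the mean absolute error of $aX(0)$ has the same limit, so $aX(0)$ is asymptotically Bayes.

For $\ell=1,2,\dots$, let $\chi_\ell$ be the filter that retains the frequencies $k\le\ell/h_2$. Put
$$B=(1-a)m(0),\qquad B_\ell=\chi_\ell(1-a)m(0),\qquad A=(a-\lambda)m(0),$$
$$N=\delta aW(0),\qquad N_\ell=\delta\chi_\ell(1-a)W(0),\qquad N'=\delta(a-\lambda)W(0).$$
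The errors of $aX(0)$ and $\lambda X(0)$ are $N-B$ and $(N-N')-(A+B)$. The variables $B_\ell+N_\ell$ and $A+N'$ are observed.

By (2.4) and (2.6), each variable in this countable family has bounded second moment. Also $E(B-B_\ell)^2=O(\ell^{-2p})$ uniformly in $n$. Pass to a further subsequence along which the family converges jointly in law, and keep the same letters for the limits. The noise variables remain centred normal and independent of the others, and $s^2=\operatorname{var}N>0$ by (2.6). The moment bounds persist by Fatou's lemma, and we have
$$E|N-B|=\psi_0\gamma_p,\qquad\operatorname{var}(N-N')+E(A+B)^2\le1. \tag{4.2}$$
Write $c_\ell^*=\operatorname{cov}(N,N_\ell)$ and $c'=\operatorname{cov}(N,N')$. Since $0\le a\le1$, the $c_\ell^*$ are non-negative and non-decreasing.

Let $T$ be any bounded continuous function of $(B_\ell+N_\ell,A+N')$. The asymptotic Bayes property gives $E|N-B+\eta T|\ge E|N-B|$ for all real $\eta$. As $\Pr(N=B)=0$, it follows that $E\{T\operatorname{sign}(N-B)\}=0$. Taking sines and cosines for $T$ and using (4.1), we obtain
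$$E\left[e^{i(xB_\ell+yA)}\psi'\left\{\frac{i(xc_\ell^*+yc')-B}{s}\right\}\right]=0\qquad(x,y\in\mathbb R).$$
Differentiation in $x$ at $x=y=0$ gives $c_\ell^*E\psi''(B/s)=sE\{B_\ell\psi'(B/s)\}$. So $c_\ell^*$ increases to a finite limit $c$. Letting $\ell\to\infty$,
$$E\left[e^{i(xB+yA)}\psi'\left\{\frac{i(xc+yc')-B}{s}\right\}\right]=0. \tag{4.3}$$

We claim that
$$B\sim N(0,c)\qquad\text{and}\qquad E(A+B)^2\ge c+2c'. \tag{4.4}$$
If $c=0$, then (4.3) with $y=0$ and the uniqueness of Fourier transforms give $\psi'(B/s)=0$ almost surely, so $B=0$. Taking $y$ small and non-zero then gives $c'=0$, and (4.4) holds.

If $c>0$, put $A'=A-c'B/c$ and replace $x$ by $x-yc'/c$ in (4.3). This gives
$$E[e^{iyA'}e^{ixB}\psi'\{(icx-B)/s\}]=0\qquad(x,y\in\mathbb R).$$
So, almost surely, the conditional law of $B$ given $A'$ satisfies the hypothesis of lemma 2, first for rational $x$ and then by continuity for all $x$. Hence $B$ is $N(0,c)$ and independent of $A'$. It follows that $E(A+B)^2\ge(1+c'/c)^2c\ge c+2c'$, which proves (4.4).

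Finally, $\operatorname{var}(N-N')\ge s^2-2c'$. Together with (4.2) and (4.4) this gives $s^2+c\le1$. But $N-B$ is $N(0,s^2+c)$, so $\gamma_p=(s^2+c)^{1/2}\le1$, contrary to theorem 3. □

Theorems 1–5 combine to give

**Corollary 1**

*In the model of section 1, the inequalities (1.1) hold for every integer $p\ge1$. The maximum IMAE of $m_n(\cdot\,;h_1)$ over $\mathcal S(L)$ is asymptotically less than $\rho_p$ times that of any estimator, although no linear estimator is asymptotically minimax.*

Table 1 lists some values. For $p=2$ the corollary gives
$$0.5041<\lim_{n\to\infty}\frac{R_n}{L^{1/5}(\sigma^2/n)^{2/5}}<0.5060 .$$
Thus the $L_2$-minimax kernel, with its window width multiplied by Wand's factor 0.985, can be beaten in maximum absolute error, but asymptotically by less than 0.37 per cent.

Table 1. *Values of $\alpha_p$, $h_1/h_2$ and the upper bound $\rho_p$ (rounded upwards)*

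| $p$ | $\alpha_p$ | $h_1/h_2$ | $\rho_p$ |
|---|---|---|---|
| 1 | 0.657 | 0.952 | 1.0112 |
| 2 | 0.481 | 0.985 | 1.0037 |
| 4 | 0.347 | 0.996 | 1.0011 |
| 6 | 0.285 | 0.998 | 1.0006 |
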